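# Learning to play while becoming patient in zero-sum stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the δ-converging best-response dynamic of Leslie, Perkins and Xu (2020), the players of a finite zero-sum stochastic game grow more patient as they learn, and their continuation payoffs approach the asymptotic value. We ask whether their strategies also become good, in the sense that the duality gap in the game with the current discount factor vanishes. We answer this for every continuously differentiable discount factor that tends monotonically to 1. Let $\lambda(\tau)$ be one minus the discount factor at time $t=e^\tau$. The gap vanishes in all finite games, along all solutions, if and only if $\lambda$ has an infinite integral and $\lambda(\tau+\lambda(\tau)^{-q})/\lambda(\tau)\to1$ for every $q\in(0,1)$. The original dynamic meets both conditions, and its gap is bounded by a negative power of $\log t$. The first condition alone characterises the learning of values. Whenever it holds and the second fails, there is a four-state game in which the value is learned, yet at arbitrarily late times one player's strategy earns almost the lowest payoff in the game.

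*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Asymptotically optimal strategies; Vanishing discount rate

## 1. Introduction

A learning process justifies minimax play only if it leads the players to good strategies. In a zero-sum stochastic game with a fixed discount factor $\delta$, little more is needed than that they learn the values of the states: nearly optimal play against nearly correct continuation payoffs is nearly optimal in the whole game. This implication loses a factor $1/(1-\delta)$, so it says nothing about players whose discount factor tends to 1. We study what such players learn.

Leslie, Perkins and Xu (2020), henceforth LPX, define three best-response dynamics for these games. For the two with a fixed discount factor, their theorems cover both payoffs and strategies. In the third, the *δ-converging dynamic*, the discount factor rises slowly to 1, and their theorem covers payoffs only. One of their motivations is that the asymptotic value gives the individually rational level in folk theorems such as that of Dutta (1995). To enforce that level, however, a player needs a strategy.

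There is reason to doubt that she finds one. Suppose she can pay a small cost to stay in the current state. Doing so once changes her payoff by an amount of order $1-\delta$, so an error of that order in her continuation payoffs can make waiting a best response. Waiting for ever loses a fixed amount. Moreover, the errors in the δ-converging dynamic can be much larger than $1-\delta$.

Our question is whether the stationary strategies held at time $t$ become optimal in the game with discount factor $\delta(t)$, and how this depends on the way in which $\delta(t)$ increases. The current discount factor is the appropriate benchmark, since no stationary strategy need be nearly optimal for all large discount factors, as the Big Match shows (Blackwell and Ferguson, 1968).

We give a complete answer for finite games and continuously differentiable, monotone schedules. Measure time on the logarithmic scale on which the continuation payoffs adapt, and call $H=1/(1-\delta)$ the horizon. Values are learned in every game exactly when $1/H$ has an infinite integral. Strategies are learned in every game exactly when, in addition, the relative growth of $H$ over a period of length $H^q$ vanishes for every $q<1$. The horizon in the LPX dynamic grows linearly. It passes this test for each $q<1$, although not for $q=1$, so the LPX players do learn to play.

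For sufficiency, we show that the Bellman error of the continuation payoffs is $o(1-\delta)$ even when the payoffs themselves are far less accurate. The main step is to construct a smoothed version of this error that is almost insensitive to the discount factor. For necessity, we show that a burst of patience makes a player procrastinate in a suitable game.

Earlier work is reviewed in Section 6, and the full proofs are in the appendices.

## 2. The game models

### 2.1. Zero-sum stochastic games

A game $\Gamma$ has a finite set $S$ of $N$ states. In state $s$, Player $i$ has a finite action set $A^i_s$. An action pair $a$ gives Player 1 the stage payoff $r_s(a)\in[-1,1]$, gives Player 2 its negative, and moves the game to $s'$ with probability $P_{s,s'}(a)$. We extend $r_s$ and $P_{s,s'}$ bilinearly to mixed actions.

It is convenient to use the discount rate $\lambda=1-\delta$. Starting from $s$, behaviour strategies $\pi^1,\pi^2$ yield
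$$U_{s,\lambda}(\pi^1,\pi^2)=\mathbb E\sum_{n\ge0}\lambda(1-\lambda)^n r_{s_n}(a_n).$$
This game has a value $\mathrm{Val}_s(\lambda)$ (Shapley, 1953). Near zero, $\mathrm{Val}(\lambda)$ is a convergent power series in $\lambda^{1/M}$ for some integer $M$ (Bewley and Kohlberg, 1976). In particular it has bounded variation there, and it has a limit $\mathrm{Val}^*$, the *asymptotic value*.

The *duality gap* of a stationary profile $x=(x^1,x^2)$ is
$$\mathrm{gap}_\lambda(x)=\max_{s\in S}\Big[\sup_{\pi^1}U_{s,\lambda}(\pi^1,x^2)-\inf_{\pi^2}U_{s,\lambda}(x^1,\pi^2)\Big].$$
Each of $x^1$ and $x^2$ guarantees the value up to $\mathrm{gap}_\lambda(x)$, from every state and against every opposing strategy.

### 2.2. Auxiliary games

Let $Q=[-1,1]^S$, with the maximum norm. Given continuation payoffs $u\in Q$, the auxiliary game in state $s$ has payoff
$$f_{s,u,\lambda}(x_s)=\lambda r_s(x_s)+(1-\lambda)\sum_{s'}P_{s,s'}(x_s)u_{s'}.$$
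Write $br^i_{s,u,\lambda}$ for its mixed best-response correspondences and $\Phi_\lambda(u)_s$ for its value. The operator $\Phi_\lambda$ maps $Q$ into itself, has fixed point $\mathrm{Val}(\lambda)$, and satisfies
$$\|\Phi_\lambda(u)-\Phi_\lambda(z)\|\le(1-\lambda)\|u-z\|,\qquad \|\Phi_\lambda(u)-\Phi_{\lambda'}(u)\|\le2|\lambda-\lambda'|.\tag{2.1}$$
The *energy* of $x$ is $w=\max_s w_s$, where
$$w_s=\max_{a^1}f_{s,u,\lambda}(a^1,x^2_s)-\min_{a^2}f_{s,u,\lambda}(x^1_s,a^2).$$
The *residual* of $u$ is its Bellman error in units of the discount rate,
$$R_\lambda(u)=\|\Phi_\lambda(u)-u\|/\lambda .$$

**Lemma 2.1.** *We have $\|u-\mathrm{Val}(\lambda)\|\le R_\lambda(u)$ and $\mathrm{gap}_\lambda(x)\le2R_\lambda(u)+2w/\lambda$.*

**Proof.** The first inequality follows from (2.1). For the second, every $s$ and $a^2$ satisfy
$$f_{s,u,\lambda}(x^1_s,a^2)\ge\Phi_\lambda(u)_s-w\ge u_s-\lambda R_\lambda(u)-w.$$
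Summing this along the play with weights $(1-\lambda)^n$ gives $U_{s,\lambda}(x^1,\pi^2)\ge u_s-R_\lambda(u)-w/\lambda$ for every $\pi^2$. The argument for Player 2 is symmetric. □

## 3. The δ-converging dynamic with a general schedule

A *schedule* is a continuously differentiable, nonincreasing function $\lambda:[\log2,\infty)\to(0,1)$ that tends to zero. The discount factor at time $t\ge2$ is $\delta(t)=1-\lambda(\tau)$, where $\tau=\log t$. From any stationary profile $x(2)$ and any $u(2)\in Q$, the players follow
$$\dot u_s=\frac{f_{s,u,\lambda}(x_s)-u_s}{t},\qquad \dot x^i_s\in br^i_{s,u,\lambda}(x^{-i}_s)-x^i_s,\qquad s\in S,\ i=1,2,\tag{3.1}$$
with $\lambda=\lambda(\log t)$. Absolutely continuous solutions exist (Aubin and Cellina, 1984), and $u(t)$ stays in $Q$.

LPX take $\dot\delta=(1-\delta)/(t\log t)$. This is the schedule
$$\lambda(\tau)=c/\tau,\qquad c=(1-\delta(2))\log2<1.\tag{3.2}$$

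We say that a schedule *learns values* if $u(t)\to\mathrm{Val}^*$ in every game and along every solution. It *learns strategies* if $\mathrm{gap}_{\lambda(\log t)}(x(t))\to0$ in every game and along every solution. Two conditions will matter:
$$\int^\infty\lambda(\tau)\,d\tau=\infty,\tag{C1}$$
$$\lim_{\tau\to\infty}\frac{\lambda\big(\tau+\lambda(\tau)^{-q}\big)}{\lambda(\tau)}=1\quad\text{for every }q\in(0,1).\tag{C2}$$

The question about values is settled by a standard bounded-variation argument, given in Appendix A.

**Proposition 3.1.** *A schedule that satisfies (C1) learns values. A schedule that violates (C1) learns neither values nor strategies.*

Convergence of the values can be slow relative to $\lambda$. Under (3.2), the initial error in an absorbing state decays like $\tau^{-c}$, whereas $\lambda$ is of order $\tau^{-1}$.

## 4. Convergence of the strategies

**Theorem 4.1.** *A schedule learns strategies if and only if it satisfies (C1) and (C2).*

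*Moreover, each game $\Gamma$ has an exponent $q_\Gamma\in(0,1)$ with the following property. If (C1) holds, and the limit in (C2) holds for $q=q_\Gamma$, then the residual and the duality gap tend to zero along every solution in $\Gamma$.*

**Corollary 4.2.** *Each game $\Gamma$ has an exponent $\nu_\Gamma>0$ such that, along every solution of the LPX dynamic (3.1)–(3.2),*
$$\mathrm{gap}_{\lambda(\log t)}(x(t))+\|u(t)-\mathrm{Val}(\lambda(\log t))\|=O\big((\log t)^{-\min\{c,\nu_\Gamma\}}\big).$$

**Sketch proof.** The energy is $o(\lambda)$, so by Lemma 2.1 it is enough to control the residual. With $\lambda$ fixed, the residual decays at rate $\lambda$. The difficulty is that halving $\lambda$ can double it, and (C1) does not provide enough decay to compensate.

We therefore follow the *smoothed residual*
$$\min_{z\in Q}\{R_\lambda(z)+\|u-z\|/\mu\},$$
where $\mu$ is a small power of $\lambda$. It decays at the same rate. However, a semialgebraic argument shows that halving $\lambda$ changes it by at most a positive power of $\lambda$, uniformly in $u$.

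A second estimate shows that, after a delay of order $N\mu/\lambda$, the true residual is no larger than the smoothed one was. The error in this comparison is governed by the relative change in $\lambda$ during the delay, which vanishes by (C2). We alternate the two estimates at times chosen to make the errors summable, and then apply (C1).

Sufficiency and the corollary are proved in Appendices B and C. Necessity follows from Proposition 3.1 and Theorem 5.1 below. □

The theorem covers $\tau^{-\beta}$ for $0<\beta<1$, the LPX schedule, and faster schedules such as $1/(\tau\log\tau)$. Indeed, (C2) holds whenever $|\lambda'|=O(\lambda^p)$ for every $p<2$.

The LPX schedule solves $\lambda'=-\lambda^2/c$, and its exponent 2 is critical. Fix $p\in(1,2)$. For each large $j$, hold $\lambda$ at $2^{-j}$ for $2^j$ units of logarithmic time, and then halve it smoothly over $2^{(p-1)j}$ units. This schedule has $|\lambda'|=O(\lambda^p)$ and satisfies (C1), but it violates (C2) at $q=p-1$. It learns values and does not learn strategies.

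## 5. Learning the value without learning to play

For an integer $m\ge2$ and $\gamma\in(0,1)$, let $\Gamma_{m,\gamma}$ be the following game with four states.

- States $\mathbf 0$ and $\mathbf 1$ are absorbing, with stage payoffs 0 and 1.
- In the *guessing state* $G$, Player 1 hides a number in $\{1,\dots,m\}$ and Player 2 guesses it. A correct guess pays 0 and leads to $\mathbf 0$. A guess that is too high pays 1 and leads to $\mathbf 1$. A guess that is too low pays 1 and leaves the game in $G$.
- In the *waiting state* $W$, only Player 1 has a choice. She can *wait*, receiving $-\gamma$ and staying in $W$, or *enter*, receiving 0 and moving to $G$.

The guessing state is a one-position version of the Purgatory game (see Hansen et al., 2014). Waiting is never optimal, and $-\gamma$ is the lowest payoff in the game.

**Theorem 5.1.** *Let the schedule satisfy (C1) and violate (C2). There are $m$ and $\gamma$ such that, in $\Gamma_{m,\gamma}$, every solution with $u_{\mathbf 0}(2)=0$, $u_{\mathbf 1}(2)=1$ and $u_G(2)\in[0,1]$ has the following properties.*

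*(i) $u(t)\to\mathrm{Val}^*$, and $\mathrm{Val}^*_W=0$.*

*(ii) There are arbitrarily large $t$ at which, with $\lambda=\lambda(\log t)$,*
$$U_{W,\lambda}(x^1(t),\pi^2)\le-\gamma+2\lambda\quad\text{for every }\pi^2.$$

**Sketch proof.** The value of $G$ is close to $\lambda^{1/m}$. Suppose that $\lambda$ loses a fixed fraction of its size in a period much shorter than $\lambda^{-1+1/m}$. Then $u_G$ falls at a speed of order $\lambda$. But $u_W$ can fall only at a speed of about $\gamma\lambda$, because waiting preserves it at that cost. For small $\gamma$, the waiting state therefore comes to look better than the state to which it leads. Player 1 then prefers to wait for long enough that her probability of entering drops below $\lambda^2$. The details are in Appendix D. □

## 6. Discussion

The dynamics of LPX have been extended in several directions, including discrete time and payoff-based learning (Sayin et al., 2022; Baudin and Laraki, 2022; Donmez et al., 2026). These papers keep the discount factor fixed. For the δ-converging dynamic, Lemma E.2 of LPX shows that $\Phi_\lambda(u)-u$ tends to zero. Lemma 2.1 requires it to be $o(\lambda)$.

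The closest earlier work is Vigeral (2010). He studies $u'=\Phi_{\lambda(\tau)}(u)-u$, which corresponds to players who solve each auxiliary game exactly, for nonexpansive operators on Banach spaces. He shows that $u$ follows the finite-horizon values when $\lambda=1/\tau$, and the discounted values when $\lambda$ varies slowly enough. The first inequality of Lemma 2.1 is his Lemma 4.2. Differentiating his equation gives
$$R'\le\big(|\lambda'|/\lambda-\lambda\big)R+2|\lambda'|/\lambda$$
for the residual. This shows that $R\to0$ if $\lambda'/\lambda^2\to0$. For the LPX schedule it gives only $R=O(\tau^{1-c})$, a bound that diverges. Theorem 4.1 replaces this sufficient condition with an exact one, and its sufficiency proof applies to Vigeral's equation in finite games without change. Condition (C2) is a form of Beurling slow variation (Bingham et al., 1987) for the powers $\lambda^{-q}$.

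Value iteration with an increasing discount factor goes back to Hordijk and Tijms (1975). The proof of Proposition 3.1 adapts an argument of Neyman (2003). For undiscounted Markov decision problems, convergence of greedy policies is understood (Schweitzer and Federgruen, 1977; Lee and Ryu, 2025). That theory uses a bias vector, which a game with simultaneous moves need not have. Oliu-Barton (2014) and Ragel and Ziliotto (2024) build asymptotically optimal strategies from exact solutions of discounted games. Corollary 4.2 shows that a myopic process produces an asymptotically optimal stationary family without solving any game.

Our tools also have antecedents. The smoothed residual is a nonlinear version of Peetre's $K$-functional (Bergh and Löfström, 1976), and its analysis follows the semialgebraic method of Bewley and Kohlberg (1976). The auxiliary Lemma B.1 has the form of the regularisation estimate of Brézis (1973) for convex gradient flows. For general nonexpansive maps, the available estimates decay as the inverse square root of the delay (Baillon and Bruck, 1996; Bravo et al., 2019), which is too slow for our argument.

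Our results do not cover non-monotone schedules, and they make no claim about optimality under limit-average payoffs. We also leave open the best exponent $q_\Gamma$ for a given game, and how far (C2) can be weakened in games of perfect information.

## Appendix A. Properties of the dynamic

In the appendices, quantities along a solution are regarded as functions of $\tau=\log t$, and a prime on a function of time denotes $d/d\tau$. Differential inequalities hold almost everywhere. We write
$$\Lambda(\tau)=\int_{\log2}^\tau\lambda,\qquad R(\tau)=R_{\lambda(\tau)}(u(\tau)),\qquad C_0=10N.$$

**Lemma A.1.** *Along every solution of (3.1),*
$$u'=\Phi_{\lambda(\tau)}(u)-u+\xi,\qquad \int_\sigma^\infty\|\xi\|\,d\tau\le C_0e^{-\sigma}\quad\text{for all }\sigma\ge\log 2.\tag{A.1}$$
*For $\tau\ge\log4$,*
$$w(\tau)\le10e^{-\tau}+4\big[\lambda(\tau-\log2)-\lambda(\tau)\big].\tag{A.2}$$

**Proof.** We use the energy argument of Harris (1998) and Hofbauer and Sorin (2006), as adapted by LPX, in the original time $t$.

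Fix $s$ and let $M$ be its auxiliary payoff matrix. The entries of $\dot M$ are bounded in absolute value by $\|\dot u\|+2\dot\delta\le2/t+2\dot\delta$. Put $b^i=x^i_s+\dot x^i_s$, which is a best response.

At almost every time, a maximum of finitely many locally Lipschitz functions has the same derivative as each function that attains it. Hence
$$\begin{aligned}\dot w_s&=b^1\dot Mx^2_s+b^1M(b^2-x^2_s)-x^1_s\dot Mb^2-(b^1-x^1_s)Mb^2\\&\le-w_s+4/t+4\dot\delta .\end{aligned}$$
Since $0\le w_s\le2$, integrating from $t/2$ to $t$ gives
$$w_s(t)\le2e^{-t/2}+8/t+4[\delta(t)-\delta(t/2)],$$
which implies (A.2).

Dividing the differential inequality by $t$ and integrating by parts gives
$$\int_T^\infty \frac{w_s}{t}\,dt\le\frac{2+4+4}{T}.$$
Finally, $\xi_s=f_{s,u,\lambda}(x_s)-\Phi_\lambda(u)_s$ satisfies $|\xi_s|\le w_s$. Summing over $s$ proves (A.1). □

For $\epsilon\in(0,1)$, let $E_\epsilon=(1-\epsilon)I+\epsilon\Phi_\lambda$. This map sends $Q$ into itself and is $(1-\epsilon\lambda)$-Lipschitz.

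**Lemma A.2.** *Let $y$ and $\tilde y$ be locally Lipschitz and $Q$-valued, and let them solve the equation in (A.1) with perturbations $\xi$ and $\tilde\xi$. Then*
$$\|y-\tilde y\|'\le-\lambda\|y-\tilde y\|+\|\xi-\tilde\xi\|.$$

**Proof.** Write $y(\tau+\epsilon)=E_\epsilon y(\tau)+\epsilon\xi(\tau)+o(\epsilon)$, do the same for $\tilde y$, and subtract. □

**Proof of Proposition 3.1.** The function $V(\tau)=\mathrm{Val}(\lambda(\tau))$ is locally Lipschitz by (2.1), and it solves the equation in (A.1) with perturbation $V'$. Since $\mathrm{Val}$ has bounded variation near zero and $\lambda$ is monotone, $V'$ is integrable. Lemma A.2 gives
$$\|u(\tau)-V(\tau)\|\le2e^{\Lambda(\sigma)-\Lambda(\tau)}+\int_\sigma^\infty(\|\xi\|+\|V'\|).$$
Under (C1), let $\tau\to\infty$ and then $\sigma\to\infty$ to obtain $u\to\mathrm{Val}^*$.

If (C1) fails, put $\gamma=e^{-\Lambda(\infty)}/2>0$. Consider a state with stage payoff zero, in which Player 1 chooses between two absorbing states with payoffs $0$ and $\gamma$. Give these states initial continuation payoffs $1$ and $\gamma$, respectively. The first continuation payoff equals $e^{-\Lambda(\tau)}\ge2\gamma$, and the second stays at $\gamma$. Thus the values are not learned. Also, the worse action is always the unique best response, so the gap tends to $\gamma$. □

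## Appendix B. Two estimates for the residual

The first estimate bounds the residual at a later time in terms of any nearby point with a small residual.

**Lemma B.1.** *Let $\lambda:[0,h]\to(0,1)$ be continuous and nonincreasing. Let $y'=\Phi_{\lambda(\tau)}(y)-y$ with $y(0)\in Q$. For every $z\in Q$,*
$$\|y'(h)\|\le\|\Phi_{\lambda(0)}(z)-z\|+2[\lambda(0)-\lambda(h)]+\frac{8N}{h}\|y(0)-z\|.$$

**Proof.** Put
$$\beta(\tau)=\|\Phi_{\lambda(0)}(z)-z\|+2[\lambda(0)-\lambda(\tau)],\qquad D=2\|y(0)-z\|.$$
Let $\phi_1,\dots,\phi_{2N}$ be the functions $\pm y_s(\tau)-\int_0^\tau\beta$. For $0\le\tau\le\tau+b\le h$, define
$$d(\tau,b)=\max_i[\phi_i(\tau+b)-\phi_i(\tau)]=\|y(\tau+b)-y(\tau)\|-\int_\tau^{\tau+b}\beta.$$

We apply Lemma A.2 twice. The constant function $z$ has a perturbation of norm at most $\beta$, so $d(0,b)\le D$. The shifted function $y(\cdot+b)$ has a perturbation of norm at most $\beta(\tau+b)-\beta(\tau)$, so $d(\tau,b)$ is nonincreasing in $\tau$.

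Dividing by $b$ and letting $b\to0$ shows that
$$\max_i\phi_i'(\tau)=\|y'(\tau)\|-\beta(\tau)$$
is nonincreasing. Let $v$ be its value at $h$. We must show that $v\le4ND/h$, and may assume that $v>0$.

For $p\in(0,v)$, set
$$\psi(\tau,p)=\max_{0\le b\le h-\tau}[d(\tau,b)-pb].$$
This is nonincreasing in $\tau$ and lies in $[0,D]$. For $0<\tau<h$ it is positive, because $\max_i\phi'_i(\tau)>p$. It is therefore attained at some $b>0$ and some index $i$. For $\sigma$ near $\tau$,
$$\psi(\sigma,p)\ge\phi_i(\tau+b)-\phi_i(\sigma)-p(\tau+b-\sigma),$$
with equality at $\sigma=\tau$. Wherever the derivative exists, it follows that $-\partial_\tau\psi=\phi_i'(\tau)-p$, and this number is nonnegative. Hence
$$-\partial_\tau\psi(\tau,p)\ge g(\tau,p):=\min\{\phi_k'(\tau)-p:\ \phi'_k(\tau)\ge p\}.$$
Consequently $\int_0^h g(\tau,p)\,d\tau\le D$ for each $p\in(0,v)$.

Now fix $\tau$. The largest of the $2N$ numbers $\phi_k'(\tau)$ is at least $v$, so these numbers cut $(0,v)$ into at most $2N$ intervals. On each interval, $g(\tau,p)$ is at least the distance from $p$ to the right endpoint. By the Cauchy–Schwarz inequality,
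$$\int_0^v g(\tau,p)\,dp\ge \frac{v^2}{4N}.$$
Integrating in both orders gives $hv^2/(4N)\le Dv$, as required. □

For the second estimate, define
$$K(\lambda,\mu,u)=\min_{z\in Q}\{\|u-z\|+\mu R_\lambda(z)\},\qquad \lambda\in(0,1),\ \mu\in[0,1],\ u\in Q.$$
The smoothed residual is $K/\mu$. Taking $z=u$ shows that it is at most $R_\lambda(u)$.

We use three facts about semialgebraic functions (Bochnak et al., 1998; van den Dries, 1998).

- Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of one variable is, to the right of any point $\lambda_*$, locally a convergent power series in $(\lambda-\lambda_*)^{1/M}$ for some integer $M$.

**Lemma B.2.** *There are $\theta\in(0,1]$, $C_1$ and $\lambda_0>0$, depending only on the game, such that*
$$|K(\lambda,\mu,u)-K(\bar\lambda,\mu,u)|\le\frac{C_1}{\mu}\,|\lambda^\theta-\bar\lambda^{\theta}|$$
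*for all $\lambda,\bar\lambda\in(0,\lambda_0]$, $\mu\in(0,1]$ and $u\in Q$.*

**Proof.** Write $\omega=(\mu,u)$ and $J(\lambda,\omega)=\mu K(\lambda,\mu,u)$. The function $J$ is semialgebraic. Taking $z=\mathrm{Val}(\lambda)$ shows that $0\le K\le2$.

The function $K$ is 1-Lipschitz in $u$. For $0<\mu<\bar\mu$, we have
$$K(\lambda,\mu,u)\le K(\lambda,\bar\mu,u)\le(\bar\mu/\mu)K(\lambda,\mu,u).$$
Thus $J$ is 4-Lipschitz in $\mu$. It is therefore 5-Lipschitz in $\omega$ for the maximum norm, uniformly in $\lambda$.

By (2.1), $J$ is also locally Lipschitz in $\lambda$, uniformly in $\omega$. Being semialgebraic, it has a finite right derivative $\partial^+_\lambda J$ everywhere, and this derivative is semialgebraic. So is the finite function
$$\Theta(\lambda)=\sup_\omega|\partial^+_\lambda J(\lambda,\omega)|.$$

Choose a semialgebraic curve $\omega(\lambda)$ along which $|\partial_\lambda^+J|\ge\Theta/2$. Both $\omega(\lambda)$ and $\chi(\lambda)=J(\lambda,\omega(\lambda))$ are bounded and semialgebraic. Near zero they are therefore differentiable, with derivatives $O(\lambda^{\theta-1})$ for some $\theta\in(0,1]$. Moreover,
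$$|J(\lambda+\epsilon,\omega(\lambda))-J(\lambda,\omega(\lambda))|\le|\chi(\lambda+\epsilon)-\chi(\lambda)|+5\|\omega(\lambda+\epsilon)-\omega(\lambda)\|.$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\Theta(\lambda)=O(\lambda^{\theta-1})$. Integration in $\lambda$ completes the proof. □

**Lemma B.3.** *Fix $\mu\in(0,1]$. Along a solution of (3.1), let $\rho(\tau)=K(\lambda(\tau),\mu,u(\tau))/\mu$. If $\sigma\le\tau$ and $\lambda(\sigma)\le\lambda_0$, then*
$$\rho(\tau)\le e^{\Lambda(\sigma)-\Lambda(\tau)}R(\sigma)+\frac{C_0e^{-\sigma}}{\mu}+\frac{C_1\lambda(\sigma)^\theta}{\mu^2}.$$

**Proof.** For fixed $\lambda$ and $z\in Q$,
$$\epsilon\lambda R_\lambda(E_\epsilon z)=\|E_\epsilon E_\epsilon z-E_\epsilon z\|\le(1-\epsilon\lambda)\,\epsilon\lambda R_\lambda(z).$$
Applying $E_\epsilon$ to a minimiser in the definition of $K$ therefore gives
$$K(\lambda,\mu,E_\epsilon u)\le(1-\epsilon\lambda)K(\lambda,\mu,u).$$
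The function $\rho$ is locally Lipschitz, and $u(\tau+\epsilon)=E_\epsilon u(\tau)+\epsilon\xi(\tau)+o(\epsilon)$. Together with Lemma B.2, this yields
$$\rho'\le-\lambda\rho+\|\xi\|/\mu+C_1|(\lambda^\theta)'|/\mu^2.$$
Integrate, using (A.1), the monotonicity of $\lambda$, and $\rho(\sigma)\le R(\sigma)$. □

## Appendix C. Proof of sufficiency in Theorem 4.1, and of Corollary 4.2

Put $\eta=\theta/5$ and $q_\Gamma=1-\eta$. Assume (C1), and assume the limit in (C2) for $q=q_\Gamma$. Fix a solution. Throughout, $j$ is large, and $C$ denotes constants that do not depend on $j$.

Let $\tau_j$ be the first time at which $\lambda=2^{-j}$. By (C2),
$$\tau_{j+1}-\tau_j\ge2^{j(1-\eta)},\qquad\text{and hence}\qquad e^{-\tau_j}\le2^{-3j}.\tag{C.1}$$
Define
$$\epsilon_j=2^{-\eta j},\qquad\mu_j=\epsilon_j^2,\qquad h_j=64N\mu_j2^j.$$

**Lemma C.1.** *Suppose that $\tau_j\le\sigma\le\tau-h_j$ and $\tau\le\tau_{j+3}$. Put $\zeta=\lambda(\tau-h_j)/\lambda(\tau)-1$. Then*
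$$R(\tau)\le\big[1+C(\zeta+\epsilon_j)\big]e^{\Lambda(\sigma)-\Lambda(\tau)}R(\sigma)+C(\zeta+\epsilon_j).$$

**Proof.** Write $\bar\sigma=\tau-h_j$. We have $0\le\zeta\le7$ and $8N/h_j\le\lambda(\tau)/\mu_j$.

Let $y$ solve the unperturbed equation from $y(\bar\sigma)=u(\bar\sigma)$. Lemmas A.1 and A.2 give $\|y(\tau)-u(\tau)\|\le C_0e^{-\tau_j}$.

Take $\mu=\mu_j$ in Lemma B.3, and let $z$ attain the minimum that defines $\rho(\bar\sigma)$. By Lemma B.1,
$$\lambda(\tau)R(\tau)\le\lambda(\bar\sigma)R_{\lambda(\bar\sigma)}(z)+2\zeta\lambda(\tau)+\frac{\lambda(\tau)}{\mu_j}\|u(\bar\sigma)-z\|+2C_0e^{-\tau_j}.$$
Using (C.1), we obtain
$$R(\tau)\le(1+\zeta)\rho(\bar\sigma)+2\zeta+C\epsilon_j.$$
Since $\lambda(\sigma)^\theta/\mu_j^2\le\epsilon_j$, Lemma B.3 and (C.1) give
$$\rho(\bar\sigma)\le e^{\Lambda(\sigma)-\Lambda(\bar\sigma)}R(\sigma)+C\epsilon_j.$$
Finally, $\Lambda(\tau)-\Lambda(\bar\sigma)\le2^{-j}h_j=64N\epsilon_j^2$. Combining the last three bounds proves the lemma. □

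**Proof of sufficiency.** We first choose times at which $\zeta$ is summable. By (C.1), the interval $[\tau_{j+1},\tau_{j+2}]$ contains at least $\lfloor1/(64N\epsilon_j)\rfloor$ consecutive subintervals of length $h_j$. On the whole interval, $\lambda$ falls by $2^{-j-2}$ and stays at least $2^{-j-2}$. One of the subintervals therefore has $\zeta\le C\epsilon_j$. Call its right endpoint $\sigma_{j+1}$.

We have $\tau_j\le\sigma_j\le\tau_{j+1}\le\sigma_{j+1}-h_j$, so Lemma C.1 gives
$$R(\sigma_{j+1})\le(1+C\epsilon_j)e^{\Lambda(\sigma_j)-\Lambda(\sigma_{j+1})}R(\sigma_j)+C\epsilon_j.$$
The product of the factors $1+C\epsilon_j$ converges. Iterating from a fixed large $j_0$, we find
$$R(\sigma_n)\le C\sum_{j=j_0}^n\epsilon_j\,e^{\Lambda(\sigma_j)-\Lambda(\sigma_n)}.\tag{C.2}$$
This tends to zero by (C1) and dominated convergence.

Now take any $\tau\in[\tau_{j+2},\tau_{j+3}]$. Then $\tau-h_j\ge\tau_{j+1}\ge\sigma_j$, and
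$$h_j\le2^{j(1-\eta)}\le\lambda(\tau-h_j)^{-q_\Gamma}.$$
By (C2), the corresponding $\zeta$ tends to zero as $j\to\infty$, uniformly in such $\tau$. Lemma C.1 with $\sigma=\sigma_j$ now shows that $R(\tau)\to0$.

It remains to bound the energy. By (C.1), $e^{-\tau}=o(\lambda(\tau))$. By (C2), $\lambda(\tau-\log2)/\lambda(\tau)\to1$. Thus (A.2) gives $w=o(\lambda)$, and Lemma 2.1 shows that the gap tends to zero. □

**Proof of Corollary 4.2.** Put $\nu_\Gamma=\eta/2$ and $\nu=\min\{c,\nu_\Gamma\}$. For $\lambda=c/\tau$ we have $\tau_j=c2^j$, and every $\zeta$ above is $O(\epsilon_j^2)$. Also,
$$e^{\Lambda(\sigma_j)-\Lambda(\sigma_n)}=(\sigma_j/\sigma_n)^c\le C2^{-\nu(n-j)}.$$
Hence (C.2) gives $R(\sigma_n)=O(2^{-\nu n})$, and Lemma C.1 extends this to $R(\tau)=O(\tau^{-\nu})$. By (A.2), $w/\lambda=O(1/\tau)$. Apply Lemma 2.1. □

## Appendix D. Proof of Theorem 5.1

We first find failures of (C2) at times when the perturbation in (A.1) is negligible.

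**Lemma D.1.** *If (C1) holds and (C2) fails, there are $q\in(0,1)$, $\kappa\in(0,1/2]$ and arbitrarily large $T_0$ such that, with $\ell=\lambda(T_0)$,*
$$\ell\ge T_0^{-2}\qquad\text{and}\qquad\lambda(T_0+\ell^{-q})\le(1-\kappa)\ell.\tag{D.1}$$

**Proof.** Suppose that the conclusion does not hold with $q=\kappa=1/2$. Put $L=\lambda^{-1/2}$. Then, for all large $\tau$,
$$L(\tau)\le\tau\quad\Longrightarrow\quad L(\tau+L(\tau))\le\tfrac32L(\tau).$$
By (C1), there is an arbitrarily large $\sigma_0$ with $L(\sigma_0)\le\sigma_0/2$. Set $\sigma_{i+1}=\sigma_i+L(\sigma_i)$, so that $\sigma_i\to\infty$. By induction,
$$L(\sigma_{i+1})\le\tfrac32L(\sigma_i)\le\sigma_{i+1}/2.$$
For $\tau\in[\sigma_i,\sigma_{i+1}]$ it follows that $L(\tau)\le\frac32L(\sigma_i)\le\tau$. Thus $\lambda(\tau)\ge\tau^{-2}$ for all large $\tau$, and any failure of (C2) gives (D.1). □

Fix these $q$ and $\kappa$. Choose $m\ge2$ with $1/m<1-q$, put $\gamma=\kappa/20$, and choose $\epsilon\in(0,1/3)$ with $(1-3\epsilon)^m\ge1-\kappa/2$.

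Along the solutions in the theorem, $u_{\mathbf 0}=0$, $u_{\mathbf 1}=1$ and $y:=u_G\in[0,1]$ at all times. The auxiliary payoffs in $G$ are $0$, $1$ and $z=\lambda+(1-\lambda)y$ for a correct, high and low guess, respectively.

Put $\Sigma=1+z+\dots+z^{m-1}$. Guessing $i$ with probability $z^{i-1}/\Sigma$ makes Player 1 indifferent, and hiding $j$ with probability $z^{m-j}/\Sigma$ makes Player 2 indifferent. The value is $1-1/\Sigma=z-z^m/\Sigma$. Hence
$$y'=F(\lambda,y)+\xi_G,\qquad F(\lambda,y)=\lambda(1-y)-z^m/\Sigma.$$
The function $F$ is nondecreasing in $\lambda$ and nonincreasing in $y$, and $-y^m\le F(\lambda,y)\le\lambda$. For fixed $\beta,b>0$,
$$F(\beta\ell,\,b\ell^{1/m})=(\beta-b^m+o(1))\,\ell\qquad\text{as }\ell\to0.\tag{D.2}$$

In particular, $\mathrm{Val}_G(\lambda)\sim\lambda^{1/m}$ and $\mathrm{Val}_W(\lambda)=(1-\lambda)\mathrm{Val}_G(\lambda)\to0$. Part (i) now follows from Proposition 3.1. As a consequence, $u_W\le\gamma$ at all large times. Evaluating the two actions in $W$ then gives
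$$u_W'\ge(1-\lambda)y-u_W-\|\xi\|,\qquad u_W'\ge-2\gamma\lambda-\|\xi\|.\tag{D.3}$$

We will also use a simple comparison. Suppose that $b,\beta\ge0$, that $y(\sigma)\ge b$, and that $F(\lambda(\cdot),b)\ge-\beta$ on $[\sigma,\tau]$. Integrating from the last time at which $y\ge b$ gives
$$y(\tau)\ge b-\beta(\tau-\sigma)-C_0e^{-\sigma}.\tag{D.4}$$

To prove (ii), take a large $T_0$ satisfying (D.1), and put
$$\alpha=\ell^{1/m},\qquad T_1=T_0+\ell^{-q},\qquad \mathcal E=C_0e^{-T_0}.$$
As $T_0\to\infty$ through such times, $\mathcal E=o(\ell)$ and $\ell\le\ell^{1-q}=o(\alpha)$.

**Step 1: $y(T_1)\ge(1-2\epsilon)\alpha$.** There are arbitrarily large $\sigma$ with $y(\sigma)\ge e^{-\sigma/2}$. Otherwise we would eventually have $F(\lambda,y)\ge\lambda/2-2e^{-\tau}$, and (C1) would make $y$ unbounded.

If such a $\sigma$ is large enough, then (D.4) gives
$$y(\sigma+1)\ge e^{-\sigma/2}-(1+C_0)e^{-\sigma}\ge e^{-(\sigma+1)/2}.$$
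The property therefore holds along an infinite progression with unit step.

For large $T_0$, choose $\sigma$ in this progression with $\alpha\le e^{-\sigma/2}\le2\alpha$. Since $\ell\ge T_0^{-2}$, we have $\sigma\le T_0$. On $[\sigma,T_0]$ we have $\lambda\ge\ell$, so $F(\lambda,(1-\epsilon)\alpha)>0$ by (D.2). Thus (D.4) gives
$$y(T_0)\ge(1-\epsilon)\alpha-4C_0\alpha^2.$$
Apply (D.4) once more on $[T_0,T_1]$, with this lower bound as $b$ and with $\beta=\alpha^m=\ell$. The further loss is at most $\ell^{1-q}+\mathcal E=o(\alpha)$, which proves the claim.

**Step 2: $u_W(T_1)\ge y(T_1)-3\ell$.** After $T_0$, the bound $F\le\lambda$ and the first inequality in (D.3) give
$$(y-u_W)'\le-(y-u_W)+2\ell+2\|\xi\|.$$
At $T_1$, therefore,
$$y-u_W\le2\exp(-\ell^{-q})+2\ell+2\mathcal E\le3\ell.$$

**Step 3: waiting becomes the unique best response.** Put $b=(1-3\epsilon)\alpha$ and $Y=y(T_1)-b$. By Step 1, $Y\ge\epsilon\alpha$.

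After $T_1$ we have $\lambda\le(1-\kappa)\ell$. By (D.2) and the choice of $\epsilon$, it follows that $F(\lambda,y)\le-\kappa\ell/3$ whenever $y\ge b$. So $y$ first reaches $b$ at some time $T_2>T_1$, with
$$\kappa\ell(T_2-T_1)/3\le Y+\mathcal E,$$
and $y\le b+\mathcal E$ at all later times.

Since $2\gamma=\kappa/10$, Step 2 and the second inequality in (D.3) give
$$u_W(T_2)\ge b+Y-3\ell-\tfrac3{10}(Y+\mathcal E)-\mathcal E\ge b+\epsilon\alpha/2.$$
By (C1), there is a time $T_3$ with $\int_{T_2}^{T_3}\lambda=\epsilon\alpha$. Throughout $[T_2,T_3]$,
$$u_W-y\ge\epsilon\alpha/2-2\gamma\epsilon\alpha-2\mathcal E\ge\epsilon\alpha/3.$$
The auxiliary payoff of waiting exceeds that of entering by $(1-\lambda)(u_W-y)-\gamma\lambda$. This is positive throughout the interval, because $\lambda\le\ell=o(\alpha)$.

**Step 4: the resulting loss.** Let $p$ be the probability with which $x^1_W$ enters. On $[T_2,T_3]$ it satisfies $\dot p=-p$, so
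$$p(\tau)\le\exp(e^{T_2}-e^\tau)\le e^{-(\tau-T_2)}.$$
If $p\ge\lambda^2$ held throughout this interval, then
$$\epsilon\alpha=\int_{T_2}^{T_3}\lambda\le\int_0^\infty\min\{\ell,e^{-\sigma/2}\}\,d\sigma=2\ell\big(1+\log(1/\ell)\big)=o(\alpha),$$
a contradiction. Hence $p<\lambda^2$ at some time in $[T_2,T_3]$.

Consider the stationary strategy that Player 1 holds at that time. Starting from $W$, it has entered by stage $n$ with probability at most $(n+1)p$. Whatever Player 2 does, its payoff is therefore at most
$$-\gamma+2\sum_{n\ge0}\lambda(1-\lambda)^n(n+1)p=-\gamma+2p/\lambda\le-\gamma+2\lambda.$$
Since $T_0$ can be taken arbitrarily large, this proves (ii). □

Because $\mathrm{Val}_W(\lambda)\ge0$, the duality gap along these solutions has limit superior at least $\gamma$. Together with Proposition 3.1, this proves necessity in Theorem 4.1.

## References

Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer.

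Baillon, J.-B., Bruck, R.E., 1996. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, pp. 51–81.

Baudin, L., Laraki, R., 2022. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. In: Proceedings of ICML 2022. arXiv:2111.04317.

Bergh, J., Löfström, J., 1976. Interpolation Spaces: An Introduction. Springer.

Bewley, T., Kohlberg, E., 1976. The asymptotic theory of stochastic games. Math. Oper. Res. 1, 197–208.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press.

Blackwell, D., Ferguson, T.S., 1968. The big match. Ann. Math. Stat. 39, 159–163.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Bravo, M., Cominetti, R., Pavez-Signé, M., 2019. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. 175, 241–262.

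Brézis, H., 1973. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland.

Donmez, A.S., Arslantas, Y., Sayin, M.O., 2026. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606.

Dutta, P.K., 1995. A folk theorem for stochastic games. J. Econ. Theory 66, 1–32.

Hansen, K.A., Ibsen-Jensen, R., Miltersen, P.B., 2014. The complexity of solving reachability games using value and strategy iteration. Theory Comput. Syst. 55, 380–403.

Harris, C., 1998. On the rate of convergence of continuous-time fictitious play. Games Econ. Behav. 22, 238–259.

Hofbauer, J., Sorin, S., 2006. Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst., Ser. B 6, 215–224.

Hordijk, A., Tijms, H., 1975. A modified form of the iterative method of dynamic programming. Ann. Stat. 3, 203–208.

Lee, J., Ryu, E.K., 2025. Optimal non-asymptotic rates of value iteration for average-reward MDPs. arXiv:2504.09913.

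Leslie, D.S., Perkins, S., Xu, Z., 2020. Best-response dynamics in zero-sum stochastic games. J. Econ. Theory 189, 105095.

Neyman, A., 2003. Stochastic games and nonexpansive maps. In: Neyman, A., Sorin, S. (Eds.), Stochastic Games and Applications. Kluwer, pp. 397–415.

Oliu-Barton, M., 2014. The asymptotic value in finite stochastic games. Math. Oper. Res. 39, 712–721.

Ragel, T., Ziliotto, B., 2024. Constant payoff property in zero-sum stochastic games with a finite horizon. arXiv:2409.05683.

Sayin, M.O., Parise, F., Ozdaglar, A., 2022. Fictitious play in zero-sum stochastic games. SIAM J. Control Optim. 60, 2095–2114.

Schweitzer, P.J., Federgruen, A., 1977. The asymptotic behavior of undiscounted value iteration in Markov decision problems. Math. Oper. Res. 2, 360–381.

Shapley, L.S., 1953. Stochastic games. Proc. Natl. Acad. Sci. USA 39, 1095–1100.

van den Dries, L., 1998. Tame Topology and O-minimal Structures. Cambridge University Press.

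Vigeral, G., 2010. Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. ESAIM Control Optim. Calc. Var. 16, 809–832.
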